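# Dependency Components in the Graph-based Simplex Method: Two Exact Laws and the Effect of Frustration

Claude

*Autonomous unpublished manuscript*

## Abstract

An iteration of the graph-based simplex method for binary pairwise energy minimization takes time proportional to the dependency components it touches. We ask how these components are distributed in the final basis when ties are broken by perturbing the bounds on pairwise variables. We give two exact answers, valid on every graph. For fixed couplings and a particular log-concave law of the unary fields, the dependency graph is a signed version of the arboreal gas, whichever generic perturbation is used. For arbitrary generic fields, independent coupling strengths with a positive density and a logistic perturbation, it is a determinantal random forest, conditionally on the primal and dual solutions.

It follows that frustration keeps components small. On the 8-connected grid with Gaussian couplings of mixed sign, sufficiently weak independent fields and a logistic perturbation, their expected size is bounded by an absolute constant. If the same couplings are made submodular, the expected size diverges as the grid grows and Gaussian fields weaken, for every generic perturbation independent of the fields.

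## 1. Introduction

The LP relaxation of pairwise energy minimization with binary variables is usually solved by reduction to maximum flow [4]. Průša [13] showed that the simplex method can solve it directly on the input graph. Each basis induces a *dependency graph*, whose components are rooted trees or contain a single cycle, and an iteration traverses only a few of these components. Their size is therefore decisive for the speed of the method.

Three empirical observations are reported in [13]. Components are usually small for nonsubmodular instances. They are small for submodular instances with weak pairwise terms. They become large in the late iterations for submodular instances with strong pairwise terms. The first observation is the surprising one, since a strongly coupled nonsubmodular instance can have a huge connected region of undecided variables. It is also suggested in [13] that another pivoting rule might make the components smaller.

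Theoretical work on related simplex methods bounds the number of vertices or pivots, in the worst case [9, 12] or for perturbed costs [5]. Forests describe the bases of total variation problems in [15]. We know of no earlier result on the distribution or size of dependency components.

In this paper we determine that distribution for the final basis. Ties are broken by a perturbation of the bounds, so the final basis does not depend on the entering rule. Theorem 2 identifies the dependency graph, under a specific law of the unary terms, with a signed version of the *arboreal gas* of statistical mechanics [1, 2]. In this model all three observations become theorems (Theorem 6). Theorem 4 gives a conditional determinantal law for arbitrary generic unary terms and random couplings. Theorems 7 and 9 then separate mixed from submodular Ising instances with independent weak fields on the 8-connected grid. In the submodular case, no perturbation of this kind chosen without looking at the fields keeps the components bounded.

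Several ingredients are classical. The determinant in Lemma 1 comes from signed graphs [16], and the cell decomposition behind Theorem 2 is a variant of the tiling of a zonotope [14]. The closest relative of Theorem 4 is the finite-sample density of the $\ell_1$ regression estimator [11], a sum over bases with one determinant factor. Random weights supply a second factor, which turns the basis into a cycle-rooted forest of the kind studied in [8, 10].

Our results concern the final basis, and do not bound the running time of a whole run. They do not cover tie-breaking that depends on the order of traversal, as in the implementation of [13]. We assume familiarity with the simplex method and elementary probability.

## 2. Energy minimization and its LP relaxation

Let $(V,E)$ be a simple graph of *objects* and *pairs*, with $N=|V|$. The relaxation minimizes $\langle\theta,x\rangle$ subject to

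$$\sum_{\ell}x_{uv;k\ell}=x_{u;k},\qquad x_{u;0}+x_{u;1}=1,\qquad x\ge 0, \tag{1}$$

where $k,\ell\in\{0,1\}$. Unary and pairwise variables are called *nodes* and *edges*. A pair belongs to the dependency graph of a basis if its nonbasic edges are exactly $\{00,11\}$ or exactly $\{01,10\}$. We write $C(u)$ for the component of $u$, and $u\leftrightarrow v$ if $v\in C(u)$.

Fix an order $e=(u,v)$ of each pair and define its *coupling*, sign and weight by

$$J_e=\tfrac14(\theta_{uv;01}+\theta_{uv;10}-\theta_{uv;00}-\theta_{uv;11}),\qquad \sigma_e=\operatorname{sgn}J_e,\qquad w_e=|J_e|.$$

We assume $J_e\ne0$. The instance is submodular if all signs are $+1$. A cycle is *frustrated* if the product of its signs is $-1$.

Put $m_u=x_{u;1}-x_{u;0}$, and define the vector $a_e$ by $a_e\cdot m=m_u-\sigma_em_v$. Let $(p_e,q_e)$ be $(x_{uv;10},x_{uv;01})$ if $\sigma_e=1$, and $(x_{uv;11},x_{uv;00})$ otherwise. The equations in (1) give

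$$p_e-q_e=\tfrac12a_e\cdot m,\qquad \langle\theta,x\rangle=\text{const}-h\cdot m+2\sum_e w_e(p_e+q_e) \tag{2}$$

for a vector $h\in\mathbb R^V$ of *fields*. These are the fields and couplings of the energy in its Ising form $-\sum_u h_um_u-\sum_e J_em_um_v$.

## 3. Breaking ties – preparation

We resolve degeneracy by perturbation [7]. Choose *offsets* $b\in\mathbb R^E$ and $\varepsilon>0$. Replace the bounds on the edges of a pair by

$$p_e\ge-\varepsilon b_e^-/2,\qquad q_e\ge-\varepsilon b_e^+/2,$$

and by the lower bound $-\varepsilon$ for its other two edges. Here $b^\pm=\max(\pm b,0)$. For small $\varepsilon$, the initial basis of [13] remains feasible, and every pivot of the perturbed program is a valid pivot of the original one.

Given $m$, the sum $p_e+q_e$ is smallest when one of its two bounds is tight. Then $p_e\le0$ or $q_e\le 0$. Each of the other two edges equals a node minus $p_e$, and also a node minus $q_e$, so it is nonnegative and its bound is not tight. Up to a constant, the perturbed program is therefore

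$$\min_{m\in[-1,1]^V}\ \sum_e w_e|a_e\cdot m-\varepsilon b_e|-h\cdot m. \tag{3}$$

Define

$$F(m)=\{e: a_e\cdot m=\varepsilon b_e\},\qquad R(m)=\{u:|m_u|=1\}.$$

Call $F\subseteq E$ *admissible* if each component of $(V,F)$ is a tree or contains exactly one cycle, which is frustrated. Let $\operatorname{cyc}F$ be the number of cycles. The number of trees is $N-|F|$. We call $(F,R)$ a *frame* if $F$ is admissible and $R$ consists of one *root* from each tree. A vector is *generic* if its entries are linearly independent over $\mathbb Q$. The unit vector of $u$ is denoted $1_u$.

**Lemma 1.** *(a) If $|F|+|R|=N$, the vectors $a_e$ ($e\in F$) and $1_u$ ($u\in R$) are independent exactly when $(F,R)$ is a frame. Their determinant is then $\pm2^{\operatorname{cyc}F}$.*

*(b) Let $b$ be generic and $\varepsilon$ small, or let $\varepsilon$ be arbitrary and $b$ lie outside a null set. Then for every $m$, the vectors belonging to $F(m)$ and $R(m)$ are independent.*

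*Proof.* (a) The matrix splits into blocks along components, and each block must be square. So each component is a tree with one root or has one cycle and no root. Expanding along non-root leaves reduces a block to a root, with determinant 1, or to a cycle, with determinant $\pm(1-\prod\sigma_e)$.

(b) A minimal dependence can be scaled to have integer coefficients, and there are finitely many such dependences. Its coefficients $\alpha$ on the vectors $a_e$ are not all zero. Multiplying it by $m$ gives $\varepsilon\,\alpha\cdot b\in\mathbb Z$, which either assumption excludes. □

We call $m\in[-1,1]^V$ a *corner* if $(F(m),R(m))$ is a frame. The minimum of (3) is attained at a corner. A corner defines a basis whose nonbasic variables are the zero node of each root, both $p_e$ and $q_e$ for $e\in F(m)$, and one of them for every other pair. Thus **its dependency graph is $(V,F(m))$**.

For a corner with frame $(F,R)$, put $f_e=w_e\operatorname{sgn}(a_e\cdot m-\varepsilon b_e)$ for $e\notin F$. Define the remaining $f_e$ and the *slacks* $s_u$ as the unique solution of

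$$h=\sum_{e\in E}f_ea_e+\sum_{u\in R}s_u1_u. \tag{4}$$

The subgradient condition says that the corner is optimal if and only if

$$|f_e|\le w_e\quad(e\in F),\qquad s_um_u\ge0\quad(u\in R). \tag{5}$$

The optimal value is then $-\varepsilon f\cdot b-\sum_{u\in R}|s_u|$. If all inequalities in (5) are strict, complementary slackness forces every optimum to satisfy the $N$ equations of the frame. The optimum and its basis are then unique.

For generic $b$, the frames, root values and signs of all corners are the same for all small $\varepsilon$. Hence so are $f$, $s$ and the optimal basis, which we call the *final basis*. Letting $\varepsilon\to0$ gives

$$\varphi(h):=\max_{m\in[-1,1]^V}\Big(h\cdot m-\sum_ew_e|a_e\cdot m|\Big)=\sum_{u\in R}|s_u|=\min_{|f'_e|\le w_e}\Big\|h-\sum_ef'_ea_e\Big\|_1. \tag{6}$$

In the last equality, "$\le$" is weak duality, and $f'=f$ attains the bound.

## 4. Distribution of dependency graph

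By (6), $\varphi(h)$ is the $\ell_1$ distance from $h$ to the zonotope of fields that the pairwise terms can cancel. Our first model has a constant density on this zonotope and decays at scale $\tau$ outside it. Without pairs, it consists of independent Laplace fields.

**Theorem 2.** *Fix the graph, the couplings, generic offsets and $\tau>0$. Let $h$ have density proportional to $\exp(-\varphi(h)/\tau)$. Then the final dependency graph is admissible and has the law*

$$\Pr(F)\ \propto\ 2^{\operatorname{cyc}F}\prod_{e\in F}\frac{w_e}{\tau}. \tag{7}$$

*Given $F$, each tree independently takes either of its two consistent labelings with probability $1/2$. Objects in components with a cycle are undecided.*

*Proof.* We first count the corners with $F(m)=F$, for admissible $F$ and small $\varepsilon$.

On a component with a frustrated cycle, the equations $a_e\cdot m=\varepsilon b_e$ have one solution. It has size $O(\varepsilon)$, so these objects are undecided in the limit. On a tree, the solutions form a line $m_u=\pm t+O(\varepsilon)$, with the signs determined by $\sigma$. The box cuts a segment of positive length from this line, and a corner must use one of its two endpoints.

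Every choice of endpoints makes at least $N$ constraints tight. By Lemma 1(b), exactly $N$ are tight, so it gives a corner with $F(m)=F$. There are thus $2^{N-|F|}$ such corners.

By (4) and (5), the fields for which a given corner is optimal form a cell. This cell is the image of $\prod_{e\in F}[-w_e,w_e]\times[0,\infty)^R$ under an affine map with determinant $\pm2^{\operatorname{cyc}F}$. The cells cover $\mathbb R^V$ and have disjoint interiors. On a cell we have $\varphi=\sum_{u\in R}|s_u|$, so the integral of $e^{-\varphi/\tau}$ over it is

$$2^{\operatorname{cyc}F}\,\tau^{N-|F|}\prod_{e\in F}2w_e .$$

This value is the same for all $2^{N-|F|}$ corners. Their total is $(2\tau)^N$ times the right-hand side of (7). □

The offsets have disappeared from (7). They decide which instance receives which dependency graph, but they have no influence on the law.

**Corollary 3.** *For submodular couplings, (7) is the arboreal gas, that is, the law on forests with weight $\prod_{e\in F}(w_e/\tau)$. The optimal labeling $m\in\{\pm1\}^V$ satisfies $\mathbb E[m_um_v]=\Pr(u\leftrightarrow v)$.*

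In this model, large components are therefore equivalent to long-range agreement of the optimal labels.

Our second law places no distributional assumption on the fields. Let the weights be independent, with a continuous positive density $\nu$ on $[0,\infty)$. Put

$$\bar\nu(x)=\int_x^\infty\nu,\qquad M=\bar\nu/\nu .$$

Let the offsets be independent of the weights and of each other, with the logistic distribution function $G(t)=1/(1+e^{-t})$. Their density $g=G(1-G)$ is even. We set $\operatorname{sgn}0=1$.

**Theorem 4.** *Fix the graph, the signs, a generic $h$ and $\varepsilon>0$. With weights and offsets as above, (3) almost surely has a unique optimum $m$, which is a corner. Conditionally on $m$ and its vector $f$, the dependency graph has the law*

$$\Pr(F\mid m,f)\ \propto\ 4^{\operatorname{cyc}F}\prod_{e\in F}\lambda_e,\qquad \lambda_e=\frac{M(|f_e|)}{1+\exp\big(\operatorname{sgn}(f_e)\,a_e\cdot m/\varepsilon\big)}, \tag{8}$$

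*on the sets $F$ for which $(F,R(m))$ is a frame.*

*Proof.* Fix a frame and the signs of $f$ outside $F$. By (4), each $f_e$ ($e\in F$) and each $s_u$ is a nonzero rational linear form in $h$ plus a linear form in the weights outside $F$. Since $h$ is generic and the weights have densities, equality in (5) has probability zero. This proves uniqueness.

Now fix $R$ and the root values, and put $U=V\setminus R$. Let $A$ be the $E\times U$ matrix whose rows are the restrictions of the $a_e$. By (4), $f$ lies in the affine space

$$H=\{f:A^\top f=h_U\},$$

which does not depend on $F$. Let $(F,R)$ be a frame, so that $|\det A_F|=2^{\operatorname{cyc}F}$. Write $t_e=\operatorname{sgn}(f_e)\,a_e\cdot m/\varepsilon$. We compute the density of $(m_U,f)$ on the event that this frame and these root values are optimal.

1. The equations $a_e\cdot m=\varepsilon b_e$ ($e\in F$) determine $m_U$ from $b_F$. Hence $m_U$ has density $2^{\operatorname{cyc}F}\varepsilon^{-|U|}\prod_{e\in F}g(t_e)$.
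2. Given $m$, the values $f_e=w_e\operatorname{sgn}(a_e\cdot m-\varepsilon b_e)$ for $e\notin F$ are independent, with densities $\nu(|f_e|)G(t_e)$. They determine $f\in H$.
3. The conditions $|m_u|<1$ on $U$ and $s_um_u\ge0$ on $R$ involve only $(m,f)$. The remaining conditions, $w_e\ge|f_e|$ on $F$, involve weights not used so far. They hold with probability $\prod_{e\in F}\bar\nu(|f_e|)$.
4. Lebesgue measure in the coordinates $(f_e)_{e\notin F}$ equals $|\det A_F|/\sqrt{\det A^\top A}$ times the surface measure on $H$.

With respect to $dm_U$ and the surface measure, the density is therefore

$$4^{\operatorname{cyc}F}\prod_{e\in F}\frac{g(t_e)\,\bar\nu(|f_e|)}{G(t_e)\,\nu(|f_e|)}$$

times a factor independent of $F$. Since $g(t)/G(t)=1/(1+e^t)$, this is (8). □

The weight in (8) equals $\det(A_F)^2\prod_{e\in F}\lambda_e$, so the law is determinantal. Each $\lambda_e$ depends only on the solution at the pair $e$.

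Theorem 4 applies to the random grids of [13, Section 6.2]. There, the couplings depend on the sums $\theta_{uv;01}+\theta_{uv;10}$. The fields depend on the unary potentials and on the differences, and are therefore independent of the couplings.

## 5. Size of dependency components

### 5.1. Traps

Orient each cycle of $F$ uniformly at random, and orient all other pairs of $F$ towards the cycle or root of their component. Under (7), we use an auxiliary uniformly random root in each tree. Every non-root then has one outgoing arrow, no two objects point at each other, and all directed cycles are frustrated.

The weight of such an *arrow configuration* is

- $\prod_e\lambda_e\prod_{\text{trees }T}|T|^{-1}$ under (7), where $\lambda_e=w_e/\tau$;
- $2^{\operatorname{cyc}F}\prod_e\lambda_e$ under (8), where the root set is prescribed.

The *trajectory* of $u$ follows the arrows from $u$. If $u\leftrightarrow v$, their trajectories meet. So one of them reaches distance at least $\operatorname{dist}(u,v)/2$ from its start.

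A *trap* is a set $B$ of objects with a fixed pattern of arrows, one from each object of $B$ to another object of $B$. The pairs of the pattern must form a connected graph with a frustrated cycle. Under (8), we also require that $B$ contain no root.

**Lemma 5.** *Let the degrees be at most $D$, and let $\lambda_e\le\lambda_+$ for all pairs, where $\lambda_+\ge1$. Consider disjoint traps of at most $L$ objects whose patterns use only pairs with $\lambda_e\ge\lambda_-$. Under either law, the number $X$ of these traps met by the trajectory of a given object satisfies*

$$\Pr(X\ge j)\le\rho^{\,j-1},\qquad \rho=\frac{K}{K+1},\qquad K=\big(2(D+1)\lambda_+/\lambda_-\big)^L.$$

*Proof.* Let $j\ge1$ be an integer, and take a configuration with $X>j$. Let $B$ be the $j$-th distinct trap met, and replace the arrows leaving objects of $B$ by its pattern. The only new cycle is that of the pattern, so the result is a valid configuration. The trajectory is unchanged until it enters $B$, and it now stays there. Hence the result has $X=j$.

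The result determines $B$, so it has at most $(D+1)^L$ preimages. Each object of $B$ contributed a factor at most $\lambda_+$ and now contributes at least $\lambda_-$. At most $L$ cycles were destroyed. Every remaining tree is a subset of an old tree with the same root, so $\prod|T|^{-1}$ does not decrease.

The weight thus decreases by a factor of at most $(2\lambda_+/\lambda_-)^L$. Therefore $\Pr(X>j)\le K\Pr(X=j)$, which gives $\Pr(X\ge j+1)\le\rho\Pr(X\ge j)$. □

### 5.2. The three regimes

**Theorem 6.** *Consider the model of Theorem 2, with degrees at most $D$ and weights in $[1,W]$.*

*(a) If $\tau\ge2DW$, then $\Pr(u\leftrightarrow v)\le4\cdot2^{-\operatorname{dist}(u,v)}$, whatever the signs.*

*(b) Suppose every object is within distance $L$ of a frustrated cycle of length at most $L$. Then $\Pr(u\leftrightarrow v)\le Ce^{-\gamma\operatorname{dist}(u,v)}$ for all $\tau>0$, where $C,\gamma>0$ depend only on $D,W,L$.*

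*(c) For each $d\ge3$ there are an integer $\ell$ and $\tau_0>0$ with the following property. If $\tau\le\tau_0$ and all $J_e=1$ on the nearest-neighbor torus $(\mathbb Z/\ell^k\mathbb Z)^d$, then $\mathbb E|C(u)|\ge N/2$ for all large $k$.*

*Proof.* (a) Deleting a given path from $F$ preserves admissibility and destroys at most one cycle. By (7), a given path of length $k$ lies in $F$ with probability at most $2(W/\tau)^k$. Sum over the at most $D^k$ paths of each length $k\ge\operatorname{dist}(u,v)$.

(b) By (a), we may assume $\tau<2DW$. Take a maximal family of disjoint frustrated cycles of length at most $L$. Every object is within distance $2L$ of this family. A breadth-first search from these cycles partitions $V$ into traps of at most $L'=LD^{2L+1}$ objects.

Take $\lambda_-=1/\tau$ and $\lambda_+=\max(1,W/\tau)$, whose ratio is at most $2DW$. A trajectory reaching distance $k$ meets at least $k/L'$ traps, so Lemma 5 gives the claim.

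(c) We use the theorem of Bauerschmidt, Crawford and Helmuth [1]. For $d\ge3$, large $\ell$ and large edge weight $\beta$, the tree of a given vertex in the arboreal gas on these tori has expected size $(1-O(1/\beta))N$ as $k\to\infty$. Apply Corollary 3 with $\beta=1/\tau$. □

In particular, on three-dimensional tori with strong couplings, a change of signs alone takes the expected component size from linear in $N$ to bounded.

### 5.3. Mixed Ising grids

We now turn to independent fields. For the rest of the paper, the graph is the $n\times n$ grid with the 8-neighborhood, and distances are in the maximum norm.

**Theorem 7.** *There are absolute constants $\delta,\gamma,C>0$ with the following property. Let the couplings be standard Gaussian, let the offsets be logistic, and let the fields have densities with $\Pr(|h_u|>\delta)\le\delta$. Let all these variables be independent. Then, for every $n$, the final basis satisfies*

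$$\Pr(u\leftrightarrow v)\le Ce^{-\gamma\operatorname{dist}(u,v)}.$$

*Proof.* We choose a large constant $r$, and then $\delta$. Put

$$\ell=\lceil\log r\rceil,\qquad \eta=r^{-3/4},\qquad T=r^3+1.$$

We may assume $n\ge r$, since smaller grids are covered by enlarging $C$. Fix $\varepsilon<1/T$, let $m$ be the optimum of (3), and put $z=m/\varepsilon$.

*Good cells.* Partition the grid into rectangular *cells* with sides in $[r,2r)$. The *region* of a cell consists of the objects within distance $2r$ of it. A pair is *strong* if $w_e\ge\eta$. A cell is *good* if its region satisfies the following conditions.

1. All weights are at most $\ell$.
2. In every $2\times2$ square, at most two of the six pairs are not strong.
3. Every $\ell\times\ell$ square contains a frustrated triangle of strong pairs.
4. We have $\sum_e|b_e|\le r^3$.
5. All fields satisfy $|h_u|\le\delta$.

For large $r$, the respective failure probabilities are

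$$O(r^2e^{-\ell^2/2}),\quad O(r^2\eta^3),\quad O\big(r^2(3/4)^{\lfloor\ell/2\rfloor^2}\big),\quad O(1/r),\quad O(r^2\delta).$$

The third bound uses $\lfloor\ell/2\rfloor^2$ disjoint triangles, each frustrated and strong with probability at least $1/4$. We can therefore choose $r$, and then $\delta\le\eta/(8\ell^2)$, so that a cell fails to be good with probability at most $p=256^{-50}$.

*In a good cell, $|z_u|\le T$.* We use a growth argument in the manner of density estimates for level sets [6]. For $t>0$, define $\xi_u=\operatorname{sgn}(z_u)$ if $|z_u|>t$, and $\xi_u=0$ otherwise. We first choose $t\in(0,T)$ such that

$$f_e\,(a_e\cdot\xi)=w_e|a_e\cdot\xi|\qquad\text{for all pairs in the region.} \tag{9}$$

If $a_e\cdot\xi\ne0$, then it has the sign of $a_e\cdot z$, and $t$ or $-t$ lies between $z_u$ and $\sigma_ez_v$. If moreover $|a_e\cdot z|>|b_e|$, then (9) holds for $e$. So the values of $t$ for which (9) fails at $e$ have measure at most $|b_e|$. By condition 4, a suitable $t$ exists.

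Suppose that $|z_{u_0}|>T$ for some $u_0$ in the cell. For $0\le j\le r$, let $K_j$ be the set of objects within distance $j$ of $u_0$ at which $\xi\neq0$. Then $|K_0|=1$. Let $\xi^j$ equal $\xi$ on $K_j$ and zero elsewhere.

Let $j<r$. Multiplying (4) by $\xi^j$ and using $s_u\xi_u\ge0$ gives

$$\sum_ef_e\,(a_e\cdot\xi^j)\le\delta|K_j|.$$

By (9), each term on the left equals $w_e|a_e\cdot\xi^j|$, except for pairs joining $K_j$ to $K_{j+1}\setminus K_j$. There are at most $8(|K_{j+1}|-|K_j|)$ such pairs, and each falls short by at most $2\ell$. Thus

$$\sum_ew_e|a_e\cdot\xi^j|\le\delta|K_j|+16\ell\,(|K_{j+1}|-|K_j|). \tag{10}$$

On the other hand, each $u\in K_j$ lies in an $\ell\times\ell$ square inside the region. By conditions 2 and 3, the strong pairs connect this square and include a frustrated triangle. If $a_e\cdot\xi^j$ vanished on all of them, $\xi^j$ would be nonzero on the whole square and consistent around that triangle. This is impossible, so the square contains a strong pair with $|a_e\cdot\xi^j|\ge1$.

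Each pair arises in this way from at most $4\ell^2$ objects $u$. Hence the left side of (10) is at least $\eta|K_j|/(4\ell^2)$, and

$$|K_{j+1}|\ge\Big(1+\frac{\eta}{128\ell^3}\Big)|K_j|.$$

Since $r\eta/\ell^3=r^{1/4}/\ell^3$ grows faster than $\log r$, this contradicts $|K_r|\le(2r+1)^2$ for large $r$.

*Live cells.* Call a cell *live* if it contains a frustrated triangle, $|z_u|\le T$ on its objects, and $|f_e|\le\ell$ on its pairs. Good cells are live, and being live is determined by $(\sigma,m,f)$. A live cell has no root, because $T<1/\varepsilon$. It becomes a trap once we extend the triangle to a spanning pattern.

Condition on $(\sigma,h,m,f)$ and apply Theorem 4. For half-normal weights, $M$ is positive and decreasing, with $M(0)<2$. Hence $\lambda_e\le2$ everywhere, and $\lambda_e\ge M(\ell)/(1+e^{2T})$ inside live cells. By Lemma 5, a trajectory meets at least $j$ live cells with probability at most $\rho^{j-1}$, for an absolute constant $\rho<1$.

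*Long trajectories.* A trajectory from $u$ that reaches distance $2rk$ meets at least $k$ cells. The first $k$ of them form a connected set containing the cell of $u$. There are at most $64^k$ such sets.

The cells split into 25 classes, within each of which the regions are disjoint and goodness is independent. Hence the probability that some such set has at least $k/2$ cells that are not good is at most

$$64^k\,2^k\,p^{k/50}=2^{-k}.$$

Otherwise the trajectory meets at least $k/2$ live cells. So it reaches distance $2rk$ with probability at most $2^{-k}+\rho^{k/2-1}$.

This proves the stated decay uniformly in $\varepsilon<1/T$. Almost surely the optimal basis equals the final basis for all small $\varepsilon$, so the bound passes to the limit. □

Summing over $v$ gives $\mathbb E|C(u)|=O(1)$. A union bound shows that, with probability tending to one, all components have $O(\log^2N)$ objects. By [13, Theorems 4 and 5], the final simplex tableau has $O(N)$ nonzero entries in expectation. The constants do not deteriorate as the fields tend to zero.

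### 5.4. Submodular grids

For the lower bound we show that a root rarely has small slack. This is an isolation argument in the style of [3], and it holds on any graph.

**Lemma 8.** *Let the fields be independent $\mathcal N(0,\tau^2)$ variables, independent of the couplings and of the generic offsets. Then the final basis satisfies*

$$\mathbb E|R|\le2\sqrt{N\,\mathbb E\varphi/\tau}.$$

*Proof.* Condition on everything except $h_u$. If a corner has $u$ as a root with $m_u=1$, changing $h_u$ in (4) changes only $s_u$. So if this corner is ever optimal, it is optimal exactly on a half-line $h_u\ge t$, where $s_u=h_u-t$. The optimal corner is unique almost everywhere, so almost surely there is at most one such corner. The case $m_u=-1$ is symmetric.

The Gaussian density is below $1/(2\tau)$. Therefore

$$\Pr(u\in R,\ |s_u|\le y)\le y/\tau\qquad\text{for every } y>0.$$

By (6), at most $\varphi/y$ roots have larger slack. Thus $\mathbb E|R|\le Ny/\tau+\mathbb E\varphi/y$, and it remains to optimize $y$. □

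**Theorem 9.** *Let the grid instance be submodular, with fields and offsets as in Lemma 8 and $\tau\le1/2$. Put $S=N^{-1}\sum_u\mathbb E|C(u)|$. There is an absolute constant $\gamma>0$ such that:*

*(a) if each weight is distributed as the absolute value of a standard Gaussian, then $S\ge\gamma\,\big(1/n+\tau\log(1/\tau)\big)^{-1/2}$;*

*(b) if all weights are at least 1, then $S\ge\gamma\min\big(\sqrt n,\ e^{\gamma/\tau}\big)$.*

*Proof.* All components are trees, so there are $|R|$ of them. The Cauchy–Schwarz inequality, Jensen's inequality and Lemma 8 give

$$S\ \ge\ \mathbb E\frac{N}{|R|}\ \ge\ \frac12\Big(\frac{\mathbb E\varphi}{N\tau}\Big)^{-1/2}. \tag{11}$$

We bound $\varphi$ by exhibiting a vector $f'$ in (6). Let $k\le n$, and partition the grid into cells with sides in $[k,2k)$. In a cell $B$ of size $k_1\times k_2$, let $\Delta$ be the Laplacian of the horizontal and vertical pairs. On these pairs put $\psi_e=a_e\cdot\Delta^+h_B$, where $\Delta^+$ is the pseudoinverse. Then $\sum_e\psi_ea_e$ equals $h_B$ minus its mean.

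The eigenvalues of $\Delta$ are

$$\mu_{ij}=4\sin^2\frac{\pi i}{2k_1}+4\sin^2\frac{\pi j}{2k_2}\ \ge\ \frac{i^2+j^2}{k^2},\qquad 0\le i<k_1,\quad 0\le j<k_2.$$

The corresponding unit eigenvector is a product of cosines. It changes by at most $2\sqrt{\mu_{ij}/|B|}$ along a pair. Hence $\psi_e$ is a centered Gaussian with

$$\operatorname{Var}\psi_e\le\frac{4\tau^2}{|B|}\sum_{(i,j)\ne(0,0)}\frac1{\mu_{ij}}=O(\tau^2\log 2k).$$

Obtain $f'_e$ by clipping $\psi_e$ to $[-w_e,w_e]$, and put $f'_e=0$ on all other pairs. The mean of a cell contributes at most $\tau\sqrt{|B|}\le\tau|B|/k$ to the expected $\ell_1$ error. At most $2N$ pairs are used, and each clipping error counts twice. So

$$\frac{\mathbb E\varphi}{N\tau}\le\frac1k+\frac4\tau\max_e\mathbb E\,(|\psi_e|-w_e)^+. \tag{12}$$

In case (a), $w_e$ is independent of $\psi_e$ and has density below 1. The last expectation is thus at most $\mathbb E\psi_e^2$. With $k=\min(n,\lceil1/\tau\rceil)$, the right side of (12) is $O(1/n+\tau\log(1/\tau))$.

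In case (b), take $k=\min(n,\lceil e^{1/\tau}\rceil)$. Then $\operatorname{Var}\psi_e=O(\tau)$, and the Gaussian tail bound makes the right side of (12) at most $1/n+O(e^{-\gamma'/\tau})$ for some $\gamma'>0$.

Both claims now follow from (11). □

For Gaussian fields with small $\tau$, the instances of Theorems 7 and 9(a) have the same graph, weights and fields. They differ only in the signs of the couplings.

## 6. Conclusion

We have found two exact descriptions of the final dependency graph under perturbation. They explain why nonsubmodularity can help the graph-based simplex method. A frustrated cycle ends a dependency path just as a root does. Strong couplings make roots scarce, but they do not remove frustrated cycles.

Theorem 9 also limits what a pivoting rule can achieve on submodular instances. With the perturbations considered here, neither the entering rule nor a choice of offsets independent of the fields avoids large final components. A rule that aims at small components must break ties in another way, for example by using the fields.

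Two questions remain open. The constants in Theorem 7 are far from practical, and the theorem does not reach the field strength of the experiments in [13], although Theorem 4 holds there. It would also be valuable to extend the bounds from the final basis to all bases of a run, and so to account for the linear running time observed in those experiments.
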